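\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\dd}{{\rm d}}
\newcommand{\xs}{x^\star}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Arg}{Arg}

\title{Turning points of the transient mean workload\\ in one-sided L\'evy-driven queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the shape, on the whole time axis, of the mean workload $t\mapsto\E_x\Q_t$ of a stable L\'evy-driven queue with an arbitrary initial level $x$. The input is either spectrally positive with a completely monotone L\'evy density, or spectrally negative with a monotone L\'evy density. In both cases the mean has at most one turning point, and it is decreasing if and only if $x$ is at least an explicit critical level $\xs$. In the spectrally positive case $1/\xs$ is the minimizer of $a\mapsto\E e^{aX_1}$, and the same level governs the Laplace transform of the workload. In the spectrally negative case $\xs$ is the zero of a scale function. The assumptions on the jumps cannot simply be dropped: the mean workload of the M/D/1 queue can have infinitely many turning points. We also show that in every stable L\'evy-driven queue with heavy-tailed upward jumps the mean undershoots its stationary value, whatever the initial level.
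\end{abstract}

\section{Introduction}

This paper is about the way in which the mean workload of a queue approaches its stationary value. Let $X=\{X_t\}_{t\ge0}$ be a L\'evy process with finite negative mean. The workload started at $x\ge 0$ is
\[
\Q_t=X_t+\max\{x,\Lc_t\},\qquad \Lc_t:=-\inf_{0\le s\le t}X_s .
\]
We write $m_x(t):=\E_x\Q_t$, and $\Q$ for the stationary workload.

Starreveld, Bekker and Mandjes \cite{SBM} computed the transform of the workload at a sum of exponential epochs, and used it to approximate $m_x$ for Brownian and Gamma input. Their plots show three scenarios. From $x=0$ the mean increases. From a level slightly above $\E\Q$ it falls below $\E\Q$ and then climbs back. From a high level it decreases throughout. Only the first of these is proved there. This raises three questions. Are there other scenarios? Where does the second give way to the third? And does the third always occur? The answers tell us, for instance, from which initial levels the stationary mean is a lower bound for the transient mean at all times.

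Our main contribution is a complete answer for two large classes of one-sided input.
\begin{itemize}
\item[$\circ$] If $X$ is spectrally positive with a completely monotone L\'evy density, there are no other scenarios. The mean is decreasing exactly when $x\ge1/\theta$, where $\theta$ minimizes $a\mapsto\E e^{aX_1}$. It has at most one inflection, and the transform $\E_xe^{-\alpha\Q_t}$ has the same critical level for every $\alpha>0$ (Thm.~\ref{thm:pos}). This class contains Brownian, Gamma, inverse Gaussian and tempered stable input, as well as M/G/1 queues whose job size is any mixture of exponentials.
\item[$\circ$] If $X$ is spectrally negative with a monotone L\'evy density, there are again no other scenarios, and we identify both levels that separate the three (Thm.~\ref{thm:neg}).
\end{itemize}
A second contribution concerns the limits of this picture. For any input with heavy-tailed upward jumps, one-sided or not, the third scenario never occurs (Thm.~\ref{thm:heavy}). Without assumptions on the jumps there are further scenarios, in both one-sided cases. In particular, an M/G/1 queue can be confined to the three scenarios at all loads only if its job size has increasing mean residual life (Prop.~\ref{prop:counter}).

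Patterns of this kind have long been observed in numerical work on Markovian queues \cite{KL,OR}. The closest rigorous results that we know of concern processes that move continuously or by unit steps. Abate and Whitt \cite{AW87} found the shape of the mean of reflected Brownian motion, where the critical level is $2\E\Q$, and van Doorn \cite{vD} treated the mean of birth--death processes. For input with jumps, $m_0$ is known to be increasing and concave \cite{KS}. For $x>0$, Abate and Whitt \cite{AW94} wrote the M/G/1 mean as a difference of two increasing functions, and Mathijsen and Zwart \cite{MZ} computed $\int_0^\infty(m_x(t)-\E\Q)\,\dd t$ for spectrally positive input. These results do not determine the sign of $m_x'$. The obstacle is that jumps destroy the total positivity of the transition kernel, which limits the number of sign changes for diffusions and birth--death processes.

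Our two main proofs use different methods. In the spectrally positive case we work on the curve along which the Laplace exponent is real. This curve, the \emph{spine}, was studied by Kwa\'snicki \cite{Kw19} for the processes introduced by Rogers \cite{Rog}. From Simon \cite{Sim} and Kwa\'snicki \cite{Kw20} we take the idea of reading off the shape of a function from a factorization of its transform. The criterion in \cite{Kw20} needs a crossing condition at every integer level. We establish a crossing condition at a single level, and show that this is enough for unimodality. In the spectrally negative case we show that ruin times are ordered in hazard rate by the initial capital. This argument is in the spirit of the monotonicity methods for first passage times in \cite{Sha}.

Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} contains explicit critical levels and the counterexamples. The main proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} describes what remains open.

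\section{Model, Notation, and Preliminaries}\label{sec:pre}

Throughout, $X$ does not have monotone paths, $\E|X_1|<\infty$, and $c:=-\E X_1>0$. The words `increasing' and `decreasing' are used in the weak sense. We put $F_t(x):=\Pb(\Lc_t\le x)$. The function $m_x$ is continuous, and
\begin{equation}\label{eq:mean}
m_x(t)=x-ct+\E(\Lc_t-x)^+=m_0(t)+\E(x-\Lc_t)^+ .
\end{equation}
Since $m_0(t)=\E\sup_{s\le t}X_s$, we have $m_x(t)\to\E\Q\in(0,\infty]$ as $t\to\infty$. Starting the queue in stationarity gives
\begin{equation}\label{eq:stat}
\E\Q=m_0(t)+\E(\Q-\Lc_t)^+ ,
\end{equation}
with $\Q$ independent of $X$.

Let $\theta$ be the unique minimizer on $[0,\infty)$ of $a\mapsto\E e^{aX_1}\in(0,\infty]$. Then $\theta=0$ exactly when $\E e^{aX_1}=\infty$ for all $a>0$. In that case we say that the upward jumps are \emph{heavy-tailed}.

\subsection{Spectrally positive L\'evy processes}

We write $X\in\mathscr S_+$ if $X$ has no downward jumps. Let $\phi(\alpha):=\log\E e^{-\alpha X_1}$ for $\alpha\ge0$, and let $\psi$ be its inverse. At an independent exponential epoch with parameter $q$, the variable $\Lc$ is exponential with parameter $\psi(q)$. Hence
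\begin{equation}\label{eq:LTl}
\int_0^\infty e^{-qt}\,\dd\,\E(\Lc_t-x)^+=\frac{e^{-x\psi(q)}}{\psi(q)} .
\end{equation}
We also use the classical formula \cite[Thm.~2.1]{SBM}
\begin{equation}\label{eq:LTQ}
\int_0^\infty e^{-qt}\,\E_xe^{-\alpha\Q_t}\,\dd t=\frac1{q-\phi(\alpha)}\Big(e^{-\alpha x}-\frac{\alpha}{\psi(q)}e^{-\psi(q)x}\Big).
\end{equation}

We say that $X$ has \emph{completely monotone jumps} if its L\'evy measure has a completely monotone density $\nu$, where $\nu\equiv0$ is allowed. Then $\nu(y)=\int u^2e^{-uy}\mu(\dd u)$ for a measure $\mu$ on $(0,\infty)$ with $\int(1+u)^{-1}\mu(\dd u)<\infty$, and
\begin{equation}\label{eq:kappa}
\phi(\alpha)=\alpha\kappa(\alpha),\qquad \kappa(\alpha):=c+\frac{\sigma^2\alpha}{2}+\int\frac{\alpha}{u+\alpha}\,\mu(\dd u).
\end{equation}
Here $\sigma^2$ is the Gaussian coefficient, and $\sigma>0$ or $\mu\neq0$.

Let $\C_+$ be the open upper half-plane. A function $f:(0,\infty)\to[0,\infty)$ is a \emph{complete Bernstein function} (CBF) if it extends holomorphically to $\C\setminus(-\infty,0]$ with $\im f\ge0$ on $\C_+$. The function $\kappa$ is an example. We need the following facts \cite[Chs.~6 and~7]{SSV}. The class is closed under composition, under pointwise limits, and under $f\mapsto q/f(q)$ for $f\not\equiv0$. Every CBF has the form
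\begin{equation}\label{eq:CBF}
f(q)=f(0+)+\delta q+\int_{(0,\infty)}\frac{q}{q+s}\,\varsigma(\dd s),\qquad\delta\ge0,
\end{equation}
where $\pi s\,\varsigma(\dd s)$ is the vague limit of $\im f(-s+i\varepsilon)\,\dd s$ as $\varepsilon\downarrow0$. Moreover, by Fatou's theorem the finite limit $f(-s+i0)$ exists for almost every $s>0$.

\subsection{Spectrally negative L\'evy processes}

We write $X\in\mathscr S_-$ if $X$ has no upward jumps. Let $\Phi(\beta):=\log\E e^{\beta X_1}$. Now $\theta>0$, $\Phi'(\theta)=0$, and $s_0:=-\Phi(\theta)>0$. Let $\Psi:(-s_0,\infty)\to(\theta,\infty)$ be the inverse of $\Phi$. We say that $X$ has \emph{monotone jumps} if
\[
\Phi(\beta)=-c\beta+\frac{\sigma^2\beta^2}{2}+\int_0^\infty(e^{-\beta y}-1+\beta y)\,\nu(y)\,\dd y
\]
with $\nu$ decreasing. We then put $H(x):=\int_x^\infty(y-x)\nu(y)\,\dd y$.

The scale function $W^{(q)}$ has Laplace transform $1/(\Phi(\beta)-q)$, and $Z^{(q)}(x):=1+q\int_0^xW^{(q)}(y)\,\dd y$. We use the following facts \cite[Ch.~8]{Kyp}. Both functions, and their integrals over $[0,x]$, are entire in $q$. Further, $W^{(-s_0)}(x)=e^{\theta x}W_\theta(x)$, where $W_\theta$ is the $0$-scale function of the process with cumulant $\Phi(\theta+\cdot)-\Phi(\theta)$. In particular, $W^{(-s_0)}$ is positive and increasing on $(0,\infty)$. Finally, for $q>0$,
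\begin{equation}\label{eq:LTF}
\int_0^\infty e^{-qt}F_t(x)\,\dd t=\frac{W^{(q)}(x)}{\Psi(q)}-\int_0^xW^{(q)}(y)\,\dd y .
\end{equation}
The supremum of $X$ up to an exponential epoch with parameter $q$ has mean $1/\Psi(q)$. As $\E(x-\Lc_t)^+=\int_0^xF_t(y)\,\dd y$, Eqns.~\eqref{eq:mean} and \eqref{eq:LTF} give
\begin{equation}\label{eq:LTm}
\int_0^\infty e^{-qt}\,\dd m_x(t)=\frac{Z^{(q)}(x)}{\Psi(q)}-\int_0^xZ^{(q)}(y)\,\dd y .
\end{equation}

\section{Main Results}\label{sec:main}

Since $m_0$ is increasing for every input, the first two theorems concern $x>0$.

\subsection{Spectrally positive case}

By \eqref{eq:mean}, $m_x'=\ell_x-c$, where $\ell_x$ is the density of $t\mapsto\E(\Lc_t-x)^+$. In the M/G/1 queue, $\ell_x(t)$ is the probability that the system is empty at time $t$. The critical level can be guessed from \eqref{eq:LTl}. At the dominant singularity of $\psi$ we have $\psi=-\theta$, and the derivative of $\alpha\mapsto e^{-x\alpha}/\alpha$ at $-\theta$ has the sign of $x\theta-1$. This heuristic concerns large $t$ only. The theorem shows that the same sign decides the shape at all times.

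\begin{theorem}\label{thm:pos}
Let $X\in\mathscr S_+$ have completely monotone jumps, and put $\xs:=1/\theta\in(0,\infty]$.
\begin{enumerate}
\item[(i)] If $0<x<\xs$, there are $0<t_x\le t_x'<\infty$ such that $m_x$ is strictly decreasing on $[0,t_x]$ and strictly increasing on $[t_x,\infty)$, and is convex on $[0,t'_x]$ and strictly concave on $[t'_x,\infty)$. For every $\alpha>0$, the function $t\mapsto\E_xe^{-\alpha\Q_t}$ is increasing on a bounded initial interval of positive length, and strictly decreasing afterwards.
\item[(ii)] If $x\ge\xs$, then $m_x$ is strictly decreasing and convex, and $t\mapsto\E_xe^{-\alpha\Q_t}$ is strictly increasing for every $\alpha>0$. Moreover, $\ell_x/c$ is the distribution function of an infinitely divisible law.
\end{enumerate}
\end{theorem}

\subsection{Spectrally negative case}

Here the mean becomes convex after a change of clock: it is a convex function of $\int_0^tF_s(x)\,\dd s$. The function $Z^{(-s_0)}$ decreases strictly from $1$ to $-\infty$, so it has a unique zero.

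\begin{theorem}\label{thm:neg}
Let $X\in\mathscr S_-$ have monotone jumps. For every $x>0$ there is an increasing function $R_x$ on $(0,\infty)$ such that
\begin{equation}\label{eq:R}
m_x(t)=x+\int_0^tR_x(s)F_s(x)\,\dd s,\qquad R_x(0+)=H(x)-c,\qquad R_x(\infty)=\frac{Z^{(-s_0)}(x)}{W^{(-s_0)}(x)} .
\end{equation}
Let $x_0:=\sup\{x>0:H(x)\ge c\}$, with $\sup\emptyset=0$, and let $\xs$ be the zero of $Z^{(-s_0)}$. Then $x_0<\E\Q<\xs$, and:
\begin{enumerate}
\item[(i)] if $x\le x_0$, then $m_x$ is increasing;
\item[(ii)] if $x_0<x<\xs$, there is $t_x\in(0,\infty)$ with $m_x(t_x)<x$ such that $m_x$ is decreasing on $[0,t_x]$ and strictly increasing on $[t_x,\infty)$;
\item[(iii)] if $x\ge\xs$, then $m_x$ is decreasing.
\end{enumerate}
\end{theorem}

In the setting of either theorem, $m_x(t)\ge\E\Q$ holds for all $t$ if and only if $x\ge\xs$.

\subsection{Random epochs and heavy tails}

The shape carries over to the random epochs considered in \cite{SBM}.

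\begin{corollary}\label{cor:epochs}
Let $X$ be as in Thm.~\ref{thm:pos} or Thm.~\ref{thm:neg}. Let $T_1,T_2,\ldots$ be independent exponential random variables with arbitrary parameters $q_1,q_2,\ldots$, independent of $X$. If an increment of the sequence $n\mapsto\E_x\Q_{T_1+\cdots+T_n}$ is positive, then all later increments are positive.
\end{corollary}

Thm.~\ref{thm:pos} gives $\xs=\infty$ for heavy-tailed jumps. The resulting undershoot needs no regularity of the jumps at all.

\begin{theorem}\label{thm:heavy}
Let $X$ be any L\'evy process with finite negative mean and heavy-tailed upward jumps. For every $x\ge0$ there are arbitrarily large $t$ with $m_x(t)<\E\Q$. In particular, there is no $x$ for which $m_x$ is decreasing.
\end{theorem}

\section{Explicit Calculations}\label{sec:ex}

Table~\ref{tab} lists some critical levels. The two inputs used in \cite{SBM} are Brownian motion with $c=\sigma=1$ and the Gamma process with $(\gamma,\beta,\rho)=(1,1,2)$. Both have $\E\Q=1/2$, but their critical levels are $1$ and $2$, respectively. In the last row of the table we have, with $g:=\sqrt{\lambda\gamma}$, that $\theta=g-\gamma$, $s_0=\theta^2/\gamma$ and $W_\theta(y)=1+gy$. Hence $Z^{(-s_0)}(x)=e^{\theta x}(1-g\theta x/\gamma)$.

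\begin{table}[ht]
\caption{Stationary means and critical levels}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}\hline
input & $\E\Q$ & $\xs$\\ \hline
Brownian motion, drift $-c$ & $\sigma^2/(2c)$ & $\sigma^2/c$\\ \hline
M/M/1, arrival rate $\lambda$, service rate $\gamma>\lambda$ & $\lambda/(\gamma(\gamma-\lambda))$ & $1/(\gamma-\sqrt{\lambda\gamma})$\\ \hline
Gamma, $\nu(y)=\beta e^{-\gamma y}/y$, drain rate $\rho>\beta/\gamma$ & $\beta/(2\gamma(\rho\gamma-\beta))$ & $\rho/(\rho\gamma-\beta)$\\ \hline
M/G/1, Weibull jobs with shape below $1$ & $\phi''(0)/(2c)$ & $\infty$\\ \hline
unit drift minus ${\rm Exp}(\gamma)$ jumps at rate $\lambda>\gamma$ & $1/(\lambda-\gamma)$ & $1/(\lambda-\sqrt{\lambda\gamma})$\\ \hline
\end{tabular}
\end{center}
\end{table}

Neither Thm.~\ref{thm:pos} nor Thm.~\ref{thm:neg} holds for arbitrary jumps. In parts (i) and (ii) below, $X$ is the net input of an M/G/1 queue with unit service speed, arrival rate $\lambda$, and job size $B$ of finite mean.

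\begin{proposition}\label{prop:counter}
\begin{enumerate}
\item[(i)] Suppose that $e(u):=\E(B-u\mid B>u)$ is not increasing on $\{u>0:\Pb(B>u)>0\}$. Then there is an $x>0$ such that, for all small $\lambda$, the function $m_x$ is strictly decreasing, strictly increasing and strictly decreasing on three intervals, in this order.
\item[(ii)] If $B\equiv1$, $\lambda<1$ and $\lambda/(1-\lambda)<x<1/(1-\lambda)$, then $m_x$ has infinitely many turning points.
\item[(iii)] Let $X_t=t-N_t$, with $N$ a Poisson process of rate $4$, and let $x=0.3$. Then $m_x$ is strictly decreasing on $[0,0.7]$, strictly increasing on $[1,1.35]$, and strictly decreasing on $[1.35,1.7]$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $X\in\mathscr S_+$ let $\tau_y$ be the first passage time below $-y$. Kendall's identity \cite{Kyp} states that $t\,\Pb(\tau_y\in\dd t)\,\dd y=y\,\Pb(-X_t\in\dd y)\,\dd t$. Integrating it over $y>x$ and using \eqref{eq:mean}, we see that $m_x$ is absolutely continuous, with
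\begin{equation}\label{eq:kendall}
m_x'(t)=t^{-1}\,\E[X_t;\,X_t\ge-x].
\end{equation}

(i) As $e$ is right-continuous, there are continuity points $0<u_1<u_2$ of the law of $B$ and an $x$ with $e(u_1)>x>e(u_2)$. For $t<x$ we have $m_x'(t)=-1$. Conditioning on the number of jumps in \eqref{eq:kendall} gives
\[
m_x'(x+u)=\lambda\big(\E(B-u)^+-x\,\Pb(B\ge u)\big)+O(\lambda^2),
\]
locally uniformly in $u>0$. The bracket is continuous at $u_1$ and $u_2$. It is positive at $u_1$ and negative at $u_2$.

(ii) Let $N$ be the arrival process, $j:=\lceil t-x\rceil$ and $z:=j-t$. As $t\to\infty$, the ratios $\Pb(N_t=j+i)/\Pb(N_t=j)$ tend to $\lambda^i$, and they are eventually bounded by $((1+\lambda)/2)^i$ for all $i\ge0$. Hence
\[
\frac{t\,m_x'(t)}{\Pb(N_t=j)}=\sum_{i\ge0}(z+i)\lambda^i+o(1)=\frac1{1-\lambda}\Big(z+\frac{\lambda}{1-\lambda}\Big)+o(1).
\]
In every unit of time $z$ runs through $[-x,1-x)$, and $-\lambda/(1-\lambda)$ is an interior point of this interval.

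(iii) For $y<1$ we have $W^{(q)}(y)=e^{(4+q)y}$, so that $Z^{(q)}(y)=W^{(q)}(y)-4\int_0^yW^{(q)}(v)\,\dd v$. Comparing \eqref{eq:LTF} with \eqref{eq:LTm} gives $m_x'(t)=F_t(x)-4\int_0^xF_t(y)\,\dd y$. For $y<1$ and $t<2-y$ we have $F_t(y)=e^{-4t}(1+4(t+y-1)^+)$. Therefore $e^{4t}m_x'(t)$ equals $-0.2$ on $(0,0.7)$, and $0.28-0.8(t-1)$ on $(1,1.7)$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:pos}}

We first prove three lemmas. The first concerns the geometry of the spine, the second turns this geometry into a representation of the transform of $\ell_x$, and the third provides the log-concavity that limits the number of sign changes.

For $\alpha\in\C_+$ write
\[
a:=-\re\alpha,\qquad b:=\im\alpha,\qquad r:=|\alpha|,\qquad p(u):=\frac1{|u+\alpha|^2}=\frac1{u^2-2au+r^2}.
\]
From \eqref{eq:kappa} we obtain
\begin{align}
\im\phi(\alpha)&=b\,(c-N(\alpha)),\qquad N(\alpha):=\sigma^2a+\int\big(u^2p(u)-1\big)\mu(\dd u),\label{eq:N}\\
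\im\kappa(\alpha)&=b\Big(\frac{\sigma^2}2+\int u\,p(u)\,\mu(\dd u)\Big),\label{eq:imk}\\
2\re\kappa(\alpha)&=(c-N(\alpha))+c+r^2\int p(u)\,\mu(\dd u).\label{eq:rek}
\end{align}
For fixed $r$, the function $N$ is continuous and strictly increasing in $a\in(-r,r)$, and $N\le0$ at $a=0$. The spine is $\Gamma:=\{\alpha\in\C_+:N(\alpha)=c\}$. On $\Gamma$ the function $\phi$ is real, and \eqref{eq:imk} gives
\begin{equation}\label{eq:s}
-\phi(\alpha)=r^2\Big(\frac{\sigma^2}2+\int u\,p(u)\,\mu(\dd u)\Big)>0 .
\end{equation}
The quantity that will be compared with the initial level is
\begin{equation}\label{eq:J}
J(\alpha):=\frac{\pi-\Arg\alpha}{\im\alpha}=\int_0^\infty\frac{\dd u}{u^2+2au+r^2}.
\end{equation}

\begin{lemma}\label{lem:spine}
{\rm (i)} If $\alpha_1,\alpha_2\in\Gamma$ and $-\phi(\alpha_1)<-\phi(\alpha_2)$, then $J(\alpha_1)>J(\alpha_2)$.

\noindent{\rm (ii)} We have $J<1/\theta$ on $\Gamma$, and $\sup_\Gamma J=1/\theta$.
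\end{lemma}

\begin{proof}
(i) Let $a_j,r_j,p_j$ correspond to $\alpha_j$. Put $\Delta_a:=a_2-a_1$, $\Delta_r:=r_2^2-r_1^2$ and $M_k:=\int u^kp_1p_2\,\dd\mu$, which is finite for $k=2,3$. We have
\[
p_2-p_1=p_1p_2\,(2\Delta_au-\Delta_r),\qquad r_2^2p_2-r_1^2p_1=p_1p_2\,\big(\Delta_ru^2-2u(a_1\Delta_r-r_1^2\Delta_a)\big).
\]
Let $D:=\sigma^2/2+M_3>0$ and $\gamma:=M_2/D\ge0$. By the first identity, $N(\alpha_1)=N(\alpha_2)$ means that $2\Delta_a=\gamma\Delta_r$. By the second identity and \eqref{eq:s},
\[
\phi(\alpha_1)-\phi(\alpha_2)=\Delta_rD-2(a_1\Delta_r-r_1^2\Delta_a)M_2=\Delta_rD\,(1-2a_1\gamma+r_1^2\gamma^2)=\Delta_rD\,|1+\gamma\alpha_1|^2 .
\]
The left-hand side is positive. Hence $\Delta_r>0$ and $\Delta_a\ge0$, and \eqref{eq:J} gives the claim.

(ii) Since $\E e^{\theta X_1}<\infty$, the measure $\mu$ is carried by $(\theta,\infty)$. Moreover,
\begin{equation}\label{eq:theta}
\sigma^2\theta+\int\Big(\frac{u^2}{(u-\theta)^2}-1\Big)\mu(\dd u)\le c .
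\end{equation}
For $\theta=0$ this is trivial. For $\theta>0$ it says that the left derivative of $a\mapsto\log\E e^{aX_1}$ at $\theta$ is nonpositive. If $\alpha\in\C_+$ has $a<\theta$, then $|u+\alpha|>u-\theta$ for all $u>\theta$, and so $N(\alpha)<c$ by \eqref{eq:theta}. Thus $r>a\ge\theta$ on $\Gamma$, and \eqref{eq:J} gives $J<1/\theta$.

Eqn.~\eqref{eq:J} also gives $J\ge1/r$. By the intermediate value theorem, every circle about the origin that contains a point with $N>c$ meets $\Gamma$. It therefore suffices to find points with $N>c$ arbitrarily close to $-\theta$.

Suppose first that $\mu((\theta,\theta+\varepsilon))=0$ for some $\varepsilon>0$. Then $\theta>0$, and $\phi$ is analytic near $-\theta$, with $\phi'(-\theta)=0$ and $\phi''(-\theta)>0$. So $\phi'(-a)<0$ for $a$ slightly larger than $\theta$, and then $\im\phi(-a+ib)<0$ for small $b>0$. By \eqref{eq:N} this means that $N>c$.

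Otherwise, every interval $(\theta,\theta+\varepsilon)$ contains a nondegenerate compact interval $I$ with $\mu(I)>0$. The integrand $u^2p(u)-1$ is at least $-1$, and it is nonnegative for $u\ge r^2/(2a)$. Hence there is a constant $K$ such that, for $a\in I$ and $0<b\le1$,
\[
N(-a+ib)\ge\int_I\frac{u^2\,\mu(\dd u)}{(u-a)^2+b^2}-K .
\]
The integral of the right-hand side over $a\in I$ tends to infinity as $b\downarrow0$. So for every small $b$ there is an $a\in I$ with $N(-a+ib)>c$.
\end{proof}

\begin{lemma}\label{lem:rep}
Let $x>0$. There are $\delta\ge0$ and a function $h\le\pi/2$ with $\int_0^\infty|h(s)|\,(s+s^2)^{-1}\dd s<\infty$ such that
\begin{equation}\label{eq:rep}
\frac{q\,e^{-x\psi(q)}}{\psi(q)}=c\,\exp\Big(-x\delta q+\frac1\pi\int_0^\infty\Big(\frac1s-\frac1{s+q}\Big)h(s)\,\dd s\Big),\qquad q>0 .
\end{equation}
We have $\psi(q)\ge\delta q$. There is an $s_1\in[0,\infty]$ with $h\ge0$ on $(0,s_1)$ and $h\le0$ on $(s_1,\infty)$. If $x\ge1/\theta$, then $h^+=0$ and $h^-\ne0$. If $x<1/\theta$, then $h^+\neq0$. Here $h^\pm:=\max\{\pm h,0\}$, and null sets are ignored.
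\end{lemma}

\begin{proof}
$\circ$ \emph{The function $\psi$ is a CBF.} This is known \cite[Thm.~1.1]{Kw19}, and we include a short proof. The functions $\psi_0(q):=q/c$ and $\psi_{n+1}(q):=q/\kappa(\psi_n(q))$ are CBFs. Fix $q>0$. The map $\alpha\mapsto q/\kappa(\alpha)$ is decreasing and bounded by $q/c$, so the even iterates decrease and the odd iterates increase. Their limits $\alpha_1,\alpha_2>0$ satisfy $\alpha_1\kappa(\alpha_2)=q=\alpha_2\kappa(\alpha_1)$. As $\kappa(\alpha)/\alpha$ is strictly decreasing, $\alpha_1=\alpha_2=\psi(q)$. Thus $\psi$ is a pointwise limit of CBFs.

\smallskip\noindent
$\circ$ \emph{The representation.} The function $\psi$ maps $\C_+$ into $\C_+$, and $\phi(\psi(q))=q$ there by analytic continuation. By \eqref{eq:N} we have $N(\psi(q))<c$, so that \eqref{eq:rek} gives
\begin{equation}\label{eq:bound}
\re\frac q{\psi(q)}=\re\kappa(\psi(q))\ge\frac c2,\qquad q\in\C_+ .
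\end{equation}
In particular $|\psi(q)|\le2|q|/c$. The function $f(q):=\log(q/(c\psi(q)))$ is also a CBF. It satisfies $0\le\im f\le\pi/2$ on $\C_+$, and $f(q)=O(\log q)$ as $q\to\infty$. Both $\psi$ and $f$ vanish at $0+$, and their imaginary parts are bounded on bounded subsets of $\C_+$. Hence their measures in \eqref{eq:CBF} are absolutely continuous. Let $\delta$ be the linear coefficient of $\psi$, so that $\psi(q)\ge\delta q$. Applying \eqref{eq:CBF} to $f$ and $\psi$, we obtain \eqref{eq:rep} with
\[
h(s)=\Arg\frac{-s}{\alpha(s)}-x\im\alpha(s),\qquad\alpha(s):=\psi(-s+i0).
\]
Here $\alpha(s)\ne0$ for almost every $s$, because the CBF $q/\psi(q)$ has finite boundary values.

\smallskip\noindent
$\circ$ \emph{The sign of $h$.} If $\alpha(s)$ is real, then $-s/\alpha(s)>0$ by \eqref{eq:bound}, and so $h(s)=0$. Otherwise $\phi(\alpha(s))=-s$ by continuity. Then $\alpha(s)\in\Gamma$ and
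\[
h(s)=\im\alpha(s)\,\big(J(\alpha(s))-x\big).
\]
The second case occurs on a set of positive measure, since $\psi$ is not linear. Lemma~\ref{lem:spine}(i) now provides $s_1$, and Lemma~\ref{lem:spine}(ii) settles the case $x\ge1/\theta$.

Finally, suppose that $h^+=0$. We must show that $x\ge1/\theta$. The representation shows that $\im(x\psi(q)-f(q))\ge0$ on $\C_+$. Fix $\alpha_0\in\Gamma$, and consider the arc of points $\alpha$ with $|\alpha|=|\alpha_0|$ and $0<\Arg\alpha<\Arg\alpha_0$. On this arc $N<c$, so $\phi(\alpha)\in\C_+$. Analytic continuation along the arc, starting from the positive axis, gives $\psi(\phi(\alpha))=\alpha$. Therefore
\[
x\im\alpha\ge\Arg\phi(\alpha)-\Arg\alpha .
\]
As $\alpha\to\alpha_0$ we have $\Arg\phi(\alpha)\to\pi$, by \eqref{eq:s}. Thus $x\ge J(\alpha_0)$, and Lemma~\ref{lem:spine}(ii) gives $x\ge1/\theta$.
\end{proof}

\begin{lemma}\label{lem:lc}
Let $T\ge0$ be infinitely divisible with L\'evy density $k$. Let $s\ge0$ be such that $e^{st}k(t)$ is decreasing. Then $C(t):=\E[e^{sT};\,T\le t]$ is log-concave.
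\end{lemma}

\begin{proof}
We use the theorem of Barlow, Marshall and Proschan \cite{BMP} that laws with a log-concave survival function are closed under convolution. By reflection, the same holds for compactly supported laws with a log-concave distribution function. Log-concavity of distribution functions is also preserved under weak limits.

We may assume that $T$ has no drift. Fix $K>0$. The event $\{T\le K\}$ excludes jumps larger than $K$. So on $(-\infty,K]$ the function $C$ is a constant multiple of the distribution function of the driftless infinitely divisible law with L\'evy density $k_K(t):=e^{st}k(t)1_{\{t\le K\}}$. This law is the weak limit, as first $n\to\infty$ and then $j\to\infty$, of the $n$-fold convolution of
\[
\Big(1-\frac{\lambda_j}n\Big)\delta_0(\dd t)+\frac1n\min\{k_K(t),j\}\,\dd t,\qquad\lambda_j:=\int_0^K\min\{k_K(t),j\}\,\dd t .
\]
The distribution function of this last law is concave on $[0,\infty)$, and hence log-concave.
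\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Write the right-hand side of \eqref{eq:rep} as $U(q)V(q)$, where
\[
U(q):=c\,\exp\Big(\frac1\pi\int_0^\infty\Big(\frac1s-\frac1{s+q}\Big)h^+(s)\,\dd s\Big),\qquad
V(q):=\exp\Big(-x\delta q-\int_0^\infty(1-e^{-qt})k(t)\,\dd t\Big)
\]
and $k(t):=\pi^{-1}\int_0^\infty e^{-st}h^-(s)\,\dd s$. Thus $V(q)=\E e^{-qT}$ for an infinitely divisible $T$ whose support starts at $t_0:=x\delta$.

In each case below we show that $UV$ is the Laplace transform of a finite signed measure $\Lambda$ on $[0,\infty)$. By \eqref{eq:mean} and \eqref{eq:LTl} we then have
\[
m_x(t)=x+\int_0^t(\ell_x(s)-c)\,\dd s,\qquad\ell_x(t)=\Lambda([0,t]).
\]
The product $U(q)V(q)=\kappa(\psi(q))e^{-x\psi(q)}$ tends to $c$ as $q\downarrow0$ and to $0$ as $q\to\infty$. Hence $\ell_x(\infty)=c$ and $\ell_x(0)=0$.

\smallskip\noindent
$\circ$ \emph{The case $x\ge\xs$.} Here $U\equiv c$, so $\ell_x(t)=c\,\Pb(T\le t)$. As $h^-\ne0$, the variable $T$ is unbounded. So $\ell_x$ is increasing and $\ell_x<c$, which proves the claims about $m_x$ and $\ell_x$ in (ii).

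\smallskip\noindent
$\circ$ \emph{The factor $U$ for $x<\xs$.} Since $0\le h^+\le\pi/2$, we have $0\le\im\log U\le\pi/2$ on $\C_+$. So $U$ is a CBF, and it is not constant because $h^+\ne0$. We claim that $U$ is bounded on $(0,\infty)$. If $h^-\neq0$, then $s_1<\infty$, and the claim follows from $\int_0^{s_1}h^+(s)s^{-1}\dd s<\infty$. If $h^-=0$, then $\delta>0$, as otherwise $UV\ge c$. In that case $\psi(q)\ge\delta q$ gives $U\le1/\delta$.

By \eqref{eq:CBF} there is therefore a finite measure $\varsigma\ne0$ with
\[
U(q)=A-\int_0^\infty e^{-qt}n(t)\,\dd t,\qquad A:=c+\varsigma((0,\infty)),\qquad n(t):=\int se^{-st}\varsigma(\dd s).
\]
So $\Lambda$ is the convolution of the law of $T$ with $A\delta_0(\dd t)-n(t)\,\dd t$.

\smallskip\noindent
$\circ$ \emph{The sign of $\Lambda$ for $x<\xs$.} We claim that, for some $t'_x<\infty$,
\begin{equation}\label{eq:sign}
\Lambda\ge0\ \text{ on }[0,t_x'],\qquad \Lambda\text{ has a strictly negative density on }(t_x',\infty).
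\end{equation}
If $h^-=0$, then $T=t_0$, and \eqref{eq:sign} holds with $t_x'=t_0$.

Now let $h^-\ne0$, so that $0<s_1<\infty$. The function $U$ is holomorphic and real on $(-\infty,-s_1)$, so $\varsigma$ is carried by $(0,s_1]$. Hence $n_1(t):=e^{s_1t}n(t)1_{\{t\ge0\}}$ is increasing, with $0<n_1(0)<\infty$. On the other hand, $h^-$ vanishes on $(0,s_1)$, so $e^{s_1t}k(t)$ is decreasing. By Lemma~\ref{lem:lc}, the function $C(t):=\E[e^{s_1T};T\le t]$ is log-concave. It is positive on $(t_0,\infty)$, and therefore locally Lipschitz there. Let $C'$ be its right derivative. Multiplication by $e^{s_1t}$ commutes with convolution, so
\[
e^{s_1t}\Lambda(\dd t)=A\,\dd C(t)-\Big(\int_{[0,\infty)}C(t-u)\,\dd n_1(u)\Big)\dd t .
\]
Thus $\Lambda\ge0$ on $[0,t_0]$, and on $(t_0,\infty)$ the measure $\Lambda$ has the density $e^{-s_1t}C(t)G(t)$, where
\[
G(t):=A\,\frac{C'(t)}{C(t)}-\int_{[0,\infty)}\frac{C(t-u)}{C(t)}\,\dd n_1(u).
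\]
By log-concavity, $C'(t)/C(t)$ is decreasing in $t$ and $C(t-u)/C(t)$ is increasing in $t$. So $G$ is decreasing. Next, $k(t)=O(e^{-s_1t})$ as $t\to\infty$, so $\E e^{sT}<\infty$ for all $s<s_1$. Hence $\log C(t)=o(t)$, and $C'/C\to0$. It follows that $G(\infty)\le-n_1(0)<0$. This proves \eqref{eq:sign}, with $t'_x:=\inf\{t>t_0:G(t)<0\}$.

\smallskip\noindent
$\circ$ \emph{The mean for $x<\xs$.} By \eqref{eq:sign}, $\ell_x$ increases on $[0,t_x']$, and decreases strictly to $c$ on $[t'_x,\infty)$. This gives the convexity and concavity statements, and also $\ell_x(t_x')>c$. Put $t_x:=\inf\{t:\ell_x(t)\ge c\}$. Then $0<t_x\le t_x'$, because $\ell_x$ is right-continuous and $\ell_x(0)=0$. We have $\ell_x<c$ before $t_x$ and $\ell_x\ge c$ after $t_x$.

It remains to exclude that $\ell_x=c$ on an interval to the right of $t_x$. If $h^-=0$ this is clear, as $t_x=t_x'$. If $h^-\ne0$, then $G$ would vanish on that interval and be nonpositive afterwards, which contradicts $\ell_x(t_x')>c$.

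\smallskip\noindent
$\circ$ \emph{The transform.} For $\alpha>0$ we have
\[
\E_xe^{-\alpha\Q_t}=\alpha\int_0^\infty e^{-\phi(\alpha)u}\ell_x(t+u)\,\dd u .
\]
Indeed, both sides are continuous in $t$, and by \eqref{eq:LTl} and \eqref{eq:LTQ} they have the same Laplace transform. The right-hand side is absolutely continuous in $t$, with derivative $\alpha e^{\phi(\alpha)t}I(t)$, where
\[
I(t):=\int_{(t,\infty)}e^{-\phi(\alpha)s}\Lambda(\dd s).
\]
If $x\ge\xs$, then $I>0$ everywhere. If $x<\xs$, then by \eqref{eq:sign} the function $I$ is decreasing on $[0,t_x']$ and negative on $[t_x',\infty)$. It is right-continuous, with $I(0)=\kappa(\alpha)e^{-\alpha x}>0$. This completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:neg}}

We begin with a discrete version. Let $S$ be a random walk with $S_0=0$ and integrable steps $\xi\in\{1,0,-1,-2,\ldots\}$. Put $p_k:=\Pb(\xi=-k)$ for $k\ge-1$. For integers $i\ge0$ define
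\[
L_n:=-\min_{j\le n}S_j,\qquad f_n(i):=\Pb(L_n\le i),\qquad M_n(i):=\E\big[S_n+\max\{i,L_n\}\big].
\]

\begin{lemma}\label{lem:walk}
Suppose that $p_0>0$ and $p_0\ge p_1\ge p_2\ge\cdots$. Then $f_{n+1}(i)/f_n(i)$ is increasing in $i$, and $(M_{n+1}(i)-M_n(i))/f_n(i)$ is increasing in $n$.
\end{lemma}

\begin{proof}
Put $\varrho_n(i):=f_{n+1}(i)/f_n(i)$. The function $\varrho_0(i)=\Pb(\xi\ge-i)$ is increasing. Conditioning on the first step gives $f_{n+1}(i)=\sum_{j=0}^{i+1}p_{i-j}f_n(j)$. Hence
\[
\varrho_{n+1}(i)=\sum_{j=0}^{i+1}K_n(i,j)\varrho_n(j),\qquad K_n(i,j):=\frac{p_{i-j}f_n(j)}{f_{n+1}(i)},
\]
and $K_n(i,\cdot)$ is a probability distribution on $\{0,\ldots,i+1\}$. For $j\le i$ we have $K_n(i+1,j)\le K_n(i,j)$, because $p_{i+1-j}\le p_{i-j}$ and $f_{n+1}(i+1)\ge f_{n+1}(i)$. So $K_n(i+1,\cdot)$ is stochastically larger than $K_n(i,\cdot)$. The first claim follows by induction on $n$.

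As in \eqref{eq:mean}, $M_n(i)=M_n(0)+\sum_{j=0}^{i-1}f_n(j)$. The Markov property of the reflected walk gives $M_{n+1}(i)=\E M_n((i+\xi)^+)$. Therefore
\[
\frac{M_{n+1}(i)-M_n(i)}{f_n(i)}=p_{-1}-\sum_{k=1}^i\Pb(\xi\le-k)\,\frac{f_n(i-k)}{f_n(i)} .
\]
By the first claim, each ratio $f_n(i-k)/f_n(i)$ is decreasing in $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
$\circ$ \emph{Existence of $R_x$.} For $\varepsilon\in(0,1)$ put
\[
\lambda_k:=\int_{k\varepsilon}^{(k+1)\varepsilon}\nu(y)\,\dd y+\Big(\frac{\sigma^2}{2\varepsilon^2}+\frac c\varepsilon\Big)1_{\{k=1\}}\quad(k\ge1),\qquad
\lambda_{-1}:=\sum_{k\ge1}k\lambda_k-\frac c\varepsilon\ \ge0 .
\]
Choose $\eta\in(0,\varepsilon)$ with $\eta\sum_{k\ne0}\lambda_k\le1/2$. Let $p_k:=\eta\lambda_k$ for $k\ne0$, and give the remaining mass to $p_0$. As $\nu$ is decreasing, Lemma~\ref{lem:walk} applies. For $\beta\ge0$,
\[
\frac{\E e^{\beta\varepsilon\xi}-1}{\eta}=-c\beta+\sum_{k\ne0}\lambda_k\big(e^{-\beta k\varepsilon}-1+\beta k\varepsilon\big)\longrightarrow\Phi(\beta)\qquad(\varepsilon\downarrow0).
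\]
Here we used that $\varepsilon^2\lambda_{-1}\to\sigma^2/2$, which holds because $\varepsilon\int_\varepsilon^\infty y\nu(y)\,\dd y\to0$. By the functional limit theorem for random walks, $\{\varepsilon S_{\lfloor t/\eta\rfloor}\}_{t\ge0}$ converges weakly to $X$.

Doob's inequality, applied to $e^{\beta\varepsilon S_n}$ with $\Phi(\beta)>0$, shows that the maxima of these processes over $[0,t]$ are uniformly integrable. Put $i:=\lfloor x/\varepsilon\rfloor$. The second form of \eqref{eq:mean} then gives $\varepsilon M_{\lfloor t/\eta\rfloor}(i)\to m_x(t)$. The right-hand side of \eqref{eq:LTF} is continuous in $x>0$, so $\Pb(\Lc_s=x)=0$ for almost every $s$. Hence also
\[
\eta\sum_{n<\lfloor t/\eta\rfloor}f_n(i)\longrightarrow\int_0^tF_s(x)\,\dd s .
\]

By Lemma~\ref{lem:walk}, $M_n(i)$ is a convex function of $\sum_{j<n}f_j(i)$. The three-point inequality that expresses this passes to the limit. So $m_x(t)$ is a continuous convex function of $\int_0^tF_s(x)\,\dd s$. This clock is strictly increasing, since $F_s(x)>0$ for a process in $\mathscr S_-$ without monotone paths. Let $R_x(t)$ be the right derivative of the convex function at the point $\int_0^tF_s(x)\,\dd s$. Then $R_x$ is increasing, and the first formula in \eqref{eq:R} holds.

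\smallskip\noindent
$\circ$ \emph{The value $R_x(0+)$.} We have $F_t(x)\to1$ as $t\downarrow0$. By \eqref{eq:mean} it therefore suffices to show that $t^{-1}\E(\Lc_t-x)^+\to H(x)$. The strong Markov property at the first passage below $-y$ gives, for $0<\varepsilon<x\le y$,
\[
\Pb(-X_t>y)\le\Pb(\Lc_t>y)\le\frac{\Pb(-X_t\ge y-\varepsilon)}{\Pb(\sup_{s\le t}X_s\le\varepsilon)} .
\]
For $z>0$ we have $t^{-1}\E(-X_t-z)^+\to H(z)$, by Dynkin's formula applied to smooth upper and lower approximations of $v\mapsto(-v-z)^+$. Now integrate the display over $y>x$, divide by $t$, and let first $t\downarrow0$ and then $\varepsilon\downarrow0$.

\smallskip\noindent
$\circ$ \emph{The value $R_x(\infty)$.} The functions $F_t(x)$ and $(R_x(t)+c)F_t(x)$ are nonnegative. By \eqref{eq:LTF} and \eqref{eq:LTm}, their Laplace transforms extend analytically along $(-s_0,\infty)$. The Laplace transform of a nonnegative function is singular at its abscissa of convergence \cite[Ch.~II, Thm.~5b]{Wid}. Hence \eqref{eq:LTF} and \eqref{eq:LTm} hold for all $q>-s_0$. Differentiating them, we find that, as $q\downarrow-s_0$,
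\begin{align*}
\int_0^\infty te^{-qt}F_t(x)\,\dd t&=\frac{\Psi'(q)}{\Psi(q)^2}\,W^{(q)}(x)+O(1),\\
\int_0^\infty R_x(t)\,te^{-qt}F_t(x)\,\dd t&=\frac{\Psi'(q)}{\Psi(q)^2}\,Z^{(q)}(x)+O(1).
\end{align*}
Here $\Psi(q)\to\theta>0$, $\Psi'(q)=1/\Phi'(\Psi(q))\to\infty$, and $W^{(-s_0)}(x)>0$. So the probability measure proportional to $te^{-qt}F_t(x)\,\dd t$ escapes to infinity, while the mean of $R_x$ under it tends to $Z^{(-s_0)}(x)/W^{(-s_0)}(x)$. As $R_x$ is increasing and bounded below, this limit is $R_x(\infty)$.

\smallskip\noindent
$\circ$ \emph{The three scenarios.} We have $R_x(0+)\ge0$ exactly when $x\le x_0$, and $R_x(\infty)\le0$ exactly when $x\ge\xs$. Statements (i)--(iii) follow, with $t_x:=\inf\{t:R_x(t)>0\}$ in (ii).

Finally, take $x=\E\Q$. For $t>0$, the convex function $y\mapsto\E(y-\Lc_t)^+$ is not affine on $(0,\infty)$, and $\Q$ is exponentially distributed. So \eqref{eq:mean}, \eqref{eq:stat} and Jensen's inequality give $m_x(t)<\E\Q=m_x(0)=m_x(\infty)$. Thus $m_x$ is not monotone, and hence $x_0<\E\Q<\xs$.
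\end{proof}

\subsection{Proofs of Corollary \ref{cor:epochs} and Theorem \ref{thm:heavy}}

\begin{proof}[Proof of Corollary \ref{cor:epochs}]
Let $g_n$ be the density of $T_1+\cdots+T_n$, which is positive on $(0,\infty)$. The $n$-th increment of the sequence equals $q_n^{-1}\int_0^\infty m_x'(t)g_n(t)\,\dd t$. This proves the claim if $m_x$ is monotone. Otherwise $m_x'\le0$ before $t_x$ and $m_x'\ge0$ after $t_x$. As $g_n$ is log-concave, the ratio $g_{n+1}(t)/g_n(t)=\E\,g_n(t-T_{n+1})/g_n(t)$ is increasing in $t$. Therefore
\[
\int_0^\infty m_x'(t)g_{n+1}(t)\,\dd t\ge\frac{g_{n+1}(t_x)}{g_n(t_x)}\int_0^\infty m_x'(t)g_n(t)\,\dd t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
Suppose that $m_x(t)\ge\E\Q$ for all $t\ge t_1$. In particular $\E\Q<\infty$. Since $m_x$ increases with $x$, we may assume that $x>0$ and $F_1(x)>0$. By \eqref{eq:mean} and \eqref{eq:stat},
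\begin{equation}\label{eq:heavy}
xF_t(x)\ge\E(x-\Lc_t)^+\ge\E(\Q-\Lc_t)^+,\qquad t\ge t_1 .
\end{equation}
Extend $X$ to negative times, and let $\Q^\circ_s:=\sup_{u\le s}(X_s-X_u)$ be the stationary workload process. Choose $K>0$ with $\Pb(\Q<K)>0$. For $n\ge0$ define
\[
A_n:=\Big\{\Q^\circ_{-n-1}<K,\quad X_{-n}-X_{-n-1}\ge x+K,\quad\inf_{-n\le s\le t}(X_s-X_{-n})\ge-x\Big\}.
\]
On $A_n$ we have $X_s-X_{-n-1}\ge K$ for all $s\in[-n,t]$. Hence $\Q_s^\circ\ge K$ on $[-n,t]$, which shows that the events $A_n$ are disjoint. It also follows that $\Q^\circ_0-\Lc_t\ge K$ on $A_n$. By independence, $\Pb(A_n)=\varepsilon F_{t+n}(x)$, where $\varepsilon:=\Pb(\Q<K)\,\Pb(X_1\ge x+K)>0$.

Put $\Sigma(t):=\sum_{n\ge0}F_{t+n}(x)$. Then \eqref{eq:heavy} gives $xF_t(x)\ge K\varepsilon\,\Sigma(t)$ for $t\ge t_1$. So $\Sigma(t)$ is finite, and
\[
\Sigma(t+1)=\Sigma(t)-F_t(x)\le(1-K\varepsilon/x)\,\Sigma(t).
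\]
Thus $F_t(x)$ decays exponentially in $t$.

On the other hand, the events $\{\Lc_1\le x\}$ and $\{X_1\ge2ct\}$ are both increasing in the increments of $X$. By the Markov property and Harris' inequality,
\[
F_{t+1}(x)\ge\Pb(\Lc_1\le x,\,X_1\ge2ct)\,\Pb(\Lc_t\le2ct)\ge F_1(x)\,\Pb(X_1\ge2ct)\,\Pb(\Lc_t\le2ct).
\]
The last factor tends to $1$ by the strong law of large numbers. So the right tail of $X_1$ decays exponentially, which is a contradiction.
\end{proof}

\section{Conclusion and Discussion}\label{sec:concl}

The three scenarios observed in \cite{SBM} are the only ones for spectrally positive input with completely monotone jumps, and for spectrally negative input with monotone jumps. In both classes the transitions between them occur at explicit levels. The undershoot is not confined to initial levels close to $\E\Q$. For the Gamma input of \cite{SBM} it occurs for all $x<4\,\E\Q$, and for heavy-tailed upward jumps it occurs for all $x$.

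Two questions remain open. The first is to find the exact class of job sizes for which the M/G/1 mean has at most one turning point, at every load and every initial level. By Thm.~\ref{thm:pos} this class contains the mixtures of exponentials. By Prop.~\ref{prop:counter} it is contained in the class of laws with increasing mean residual life. We do not know whether it equals the latter class. The second question is whether the mean has at most one turning point for two-sided input with completely monotone jumps. Neither of our proofs covers that case. The first uses the product form of \eqref{eq:LTl}, and the second uses the absence of upward jumps.

\end{document}
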